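# Directional Gaussian Smoothing with Random Frames: The Optimal Trade-off between Evaluations and Errors in Blackbox Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the convergence theorem of Zhang, Tran, Lu and Zhang for the evolution strategy with directional Gaussian smoothing (DGS-ES). The objective is smooth and strongly convex on $\mathbb R^d$, with condition number $\kappa$. Each returned value may be adversarially wrong by a fraction $\delta$ of its optimality gap, so the observed landscape can be non-convex and discontinuous. With random orthogonal frames and momentum, DGS-ES reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations whenever $\delta\le c/\sqrt{\kappa d}$, and it uses $\widetilde O(d\sqrt\kappa+(d\kappa\delta)^2)$ evaluations. We then prove that, in this range of $\delta$, every randomized algorithm needs $\widetilde\Omega(\min\{(d\kappa\delta)^2,d^2\})$ evaluations once $\kappa$ exceeds an absolute constant. For $\kappa\le d$, both the error tolerance and the additional cost caused by errors are optimal up to logarithmic factors. At the largest tolerated error the optimal cost is $\widetilde\Theta(d\kappa)$, so acceleration still saves iterations but no longer saves evaluations.

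## 1. Introduction

Evolution strategies minimize a function from its values alone, and the values requested in one iteration can be computed in parallel. The DGS-ES method of Zhang et al. (2020) smooths the objective along each of $d$ orthogonal lines. It estimates the resulting derivatives by Gauss–Hermite quadrature and assembles them into a search direction.

The main theorem of that paper concerns an $L$-smooth, $\tau$-strongly convex objective, with $\kappa=L/\tau$. For smoothing radius $\sigma$, it gives contraction at the rate $1-1/(16\kappa)$, down to an error of order $d\kappa^2L\sigma^2$ plus a quadrature term. The iteration count is independent of $d$, but the radius must shrink as $d$ grows.

This raises a first question. Smoothing is meant to look past fluctuations of the objective, and that requires a large radius. How large can the fluctuations be if linear convergence is to survive?

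A second question concerns cost. Gradient-free methods are commonly compared by their iterations, their evaluations, and the error they tolerate (Gasnikov et al., 2022). With exact values, $\widetilde O(d\sqrt\kappa)$ evaluations suffice. Can a method keep this cost while tolerating the largest possible error?

We answer both questions for $\kappa\le d$, up to logarithmic factors, and the second answer is negative. Our contributions are the following.

- **A stronger convergence theorem** (Theorem 1 and Corollary 1). With random frames and momentum, the rate becomes $1-1/(4\sqrt\kappa)$. The radius may be of order $\sqrt{\varepsilon/L}$ in every dimension, and there is no quadrature term. Convergence to any accuracy survives relative errors $\delta\le c/\sqrt{\kappa d}$, at a cost of $\widetilde O(d\sqrt\kappa+(d\kappa\delta)^2)$ evaluations.
- **Optimality of the tolerance** (Proposition 1). For $\kappa\le d$, no method with polynomially many evaluations improves this range of $\delta$ by more than a logarithmic factor.
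- **Optimality of the cost of errors** (Theorem 2). For $\kappa\le d$, the term $(d\kappa\delta)^2$ is necessary for all randomized algorithms, up to logarithmic factors. This remains true when the errors are also bounded by $\delta\varepsilon$ in absolute value. It is the main new argument of the paper.

### 1.1. Related works

The closest analysis of DGS is that of Tran, Du & Zhang (2023), who prove linear convergence to the exact minimizer under perturbations bounded by $\beta\|x-x^*\|^2$. Their Proposition 3.5, combined with the bias $\sqrt dL\sigma$ of a fixed frame, gives contraction for $\beta$ of order $\tau/(\kappa d)$. Corollary 1 allows $\beta$ of order $\tau/\sqrt{\kappa d}$, with an accelerated rate.

Our upper bound combines known tools: ball smoothing (Flaxman et al., 2005), orthogonal random directions (Choromanski et al., 2018), and acceleration (Nesterov, 2004; Nesterov & Spokoiny, 2017). The closest algorithm is due to Loginov et al. (2026). They use random frames and momentum under adaptive bounded errors, for objectives with smoothness of order greater than two. The observation that an odd Lipschitz remainder has dimension-free variance on a random frame appears in their work.

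The largest tolerable error has been studied by Belloni et al. (2015), Singer & Vondrák (2015), Risteski & Li (2016), Pasechnyuk-Vilensky et al. (2026), and Loginov et al. (2026). Proposition 1 uses the hidden-direction argument of this literature. Theorem 2 concerns the polynomial cost below that threshold, and we know of no earlier matching lower bound for it. Shamir (2013) treats stochastic noise, and Wu et al. (2026) treat deterministic methods with exact values. Devolder et al. (2014) proved that acceleration must accumulate errors for inexact first-order oracles. Theorem 2 is a counterpart for function values.

Two ideas in its proof have precedents. Limiting the number of approximate null vectors of a random matrix that an algorithm can find is in the spirit of Marsden et al. (2022). Partitions of unity with logarithmic losses are familiar from Lipschitz extension (Lee & Naor, 2005).

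## 2. Background

Let $\mathcal F(L,\tau)$ be the class of $\tau$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. We minimize $F\in\mathcal F(L,\tau)$, whose minimizer and minimum are $x^*$ and $F^*$. Smoothness and the bound $\|\nabla F\|^2\le2L(F-F^*)$ give

$$F(x')-F^*\le 2(F(x)-F^*)+L\|x'-x\|^2. \tag{1}$$

An evaluation at $x$ returns a number $\widehat F(x)$ with

$$|\widehat F(x)-F(x)|\le\delta\,(F(x)-F^*)+\eta. \tag{2}$$

The error may depend on $F$, on private randomness, and on all queries issued so far, including the current batch. It may not depend on random choices that the algorithm has yet to make.

In particular, $\widehat F$ may be any fixed non-convex function satisfying (2). If also $\eta=0$ and $\delta<1$, then $x^*$ is the global minimizer of $\widehat F$, and $\widehat F(x)-\widehat F(x^*)\le2(F(x)-F^*)$.

The letters $C,c$ denote positive absolute constants that may change between lines. Numbered constants are fixed, and tildes on $O,\Omega,\Theta$ hide logarithmic factors. We use three standard facts.

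**(P1)** If $h$ is odd and $\ell$-Lipschitz on the unit sphere and $\xi$ is uniform, then $\mathbb E\exp(d\,h(\xi)^2/(C\ell^2))\le2$ (Vershynin, 2018, Theorem 5.1.4).

**(P2)** Let $\zeta_j$ be martingale differences in a Euclidean space, with $\mathbb E[\exp(\|\zeta_j\|^2/s_j^2)\mid\text{past}]\le2$ for deterministic $s_j$. Then $\mathbb E\exp(\|\sum_j\zeta_j\|^2/(C\sum_js_j^2))\le2$. This is the sub-Gaussian case of Pinelis (1994, Theorem 3.1).

**(P3)** If the covariance of a Gaussian vector $Z$ has $k$ eigenvalues at least $s^2$, then $\mathbb P(\|Z-z\|\le s\sqrt k/5)\le e^{-k}$ for every $z$. To see this, project on the corresponding eigenvectors. The maximal density times the volume of the ball is at most $(\sqrt e/5)^k$.

## 3. The DGS evolution strategy with random frames

We recall the operator in §3.1, give the algorithm in §3.2, and analyze it in §3.3.

### 3.1. The DGS-gradient operator on a random frame

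Fix $M\ge2$. Let $\nu_m$ and $\omega_m>0$ be the nodes and weights of the $M$-point Gauss–Hermite rule for the standard normal law. The rule is symmetric, and

$$\sum_m\omega_m=\sum_m\omega_m\nu_m^2=1,\qquad \sum_m\omega_m\nu_m^4\le3.$$

Hence $\sum\omega_m|\nu_m|\le1$ and $\sum\omega_m|\nu_m|^3\le2$. For an orthonormal frame $\Xi=(\xi_1,\dots,\xi_d)$, the estimator of Zhang et al. is

$$\nabla_{\sigma,\Xi}[F](x)=\sum_{i=1}^d\xi_i\,\frac1\sigma\sum_{m=1}^M\omega_m\nu_mF(x+\sigma\nu_m\xi_i).$$

We draw $\Xi$ from Haar measure. We compare the estimator with the gradient of

$$F_\sigma(x)=\sum_m\omega_m\nu_m^2\;\mathbb E F(x+\sigma\nu_mU),$$

where $U$ is uniform in the unit ball. The quadrature rule is built into $F_\sigma$, so no quadrature error arises.

### 3.2. The algorithm

**Algorithm 1: DGS-ES with random frames and momentum**

1. **Hyper-parameters:** $M\ge2$, radii $\sigma_0\ge\sigma_1\ge\dots>0$, numbers of frames $B_t\ge1$, and $\alpha=1/(2\sqrt\kappa)$.
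2. **Input:** $x_0$. Set $v_0=x_0$.
3. **For** $t=0,\dots,T-1$:
   - Set $y_t=(x_t+\alpha v_t)/(1+\alpha)$.
   - Let $g_t$ be the average of $\nabla_{\sigma_t,\Xi}[\widehat F](y_t)$ over $B_t$ fresh independent Haar frames.
   - Set $x_{t+1}=y_t-g_t/(2L)$ and $v_{t+1}=(1-\alpha)v_t+\alpha y_t-\alpha g_t/\tau$.
4. **Output:** $x_T$.

Iteration $t$ requests $MdB_t$ values, all in parallel.

### 3.3. Theoretical results

**Lemma 1.** *Let $F\in\mathcal F(L,\tau)$, and let $\Xi$ be a Haar frame.*

*i) $F_\sigma\in\mathcal F(L,\tau)$ and $F\le F_\sigma\le F+\frac32L\sigma^2$. Moreover, $F_\sigma(x)$ is nondecreasing in $\sigma$.*

*ii) $\mathbb E\nabla_{\sigma,\Xi}[F](x)=\nabla F_\sigma(x)$.*

*iii) $\mathbb E\exp\big(\|\nabla_{\sigma,\Xi}[F](x)-\nabla F_\sigma(x)\|^2/(CL^2\sigma^2)\big)\le2$.*

*iv) Under (2), for every frame,*

$$\|\nabla_{\sigma,\Xi}[\widehat F](x)-\nabla_{\sigma,\Xi}[F](x)\|\le\frac{\sqrt d}\sigma\big(2\delta(F(x)-F^*)+2\delta L\sigma^2+\eta\big).$$

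**Proof.** The function $F_\sigma$ averages translates of $F$ by a symmetric random vector with second moment at most $3\sigma^2$. This gives the first two claims in i). The map $\sigma\mapsto F_\sigma(x)$ is even and convex, which gives the third.

For $r\ne0$ and $\xi$ uniform on the sphere, the divergence theorem gives $\nabla\mathbb EF(x+rU)=(d/r)\,\mathbb E[F(x+r\xi)\xi]$. Summing over the nodes proves ii).

For iii), put

$$h(\xi)=\frac1\sigma\sum_m\omega_m\nu_mF(x+\sigma\nu_m\xi)-\langle\nabla F(x),\xi\rangle.$$

This function is odd. Its gradient $\sum_m\omega_m\nu_m^2(\nabla F(x+\sigma\nu_m\xi)-\nabla F(x))$ has norm at most $2L\sigma$ on the unit ball. The vector $e=\nabla_{\sigma,\Xi}[F](x)-\nabla F(x)$ satisfies $\|e\|^2=\sum_ih(\xi_i)^2$. By Jensen's inequality and (P1),

$$\mathbb E\exp\frac{\|e\|^2}{CL^2\sigma^2}\le\frac1d\sum_i\mathbb E\exp\frac{d\,h(\xi_i)^2}{CL^2\sigma^2}\le2.$$

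Centering $e$ changes only the constant.

For iv), bound each of the $d$ frame coordinates using (1) and (2). ∎

Set $\sigma_T=\sigma_{T-1}$, and define

$$E_t=F_{\sigma_t}(x_t)-F^*+\frac\tau2\|v_t-x^*\|^2,$$

$$e_t=g_t-\nabla F_{\sigma_t}(y_t),\qquad w_t=(1-\alpha)v_t+\alpha y_t-x^*.$$

**Lemma 2.** *For every $t<T$, we have $\|w_t\|^2\le2E_t/\tau$ and $F(y_t)-F^*\le4E_t$. Moreover,*

$$E_{t+1}\le(1-\alpha)E_t+\tfrac32\alpha L\sigma_t^2-\alpha\langle e_t,w_t\rangle+\frac{\|e_t\|^2}{4L}. \tag{3}$$

**Proof.** Drop the index $t$ and write $f=F_{\sigma_t}$. Since $f\ge F$, both $x$ and $v$ lie within $\sqrt{2E/\tau}$ of $x^*$. So do their convex combinations, which bounds $w$. The identity $y-x=\alpha(v-y)$ gives $L\|y-x\|^2\le8\alpha^2\kappa E=2E$. Then (1) bounds $F(y)-F^*$.

By smoothness and Young's inequality,

$$f(x_{t+1})\le f(y)-\frac{\langle g-e,g\rangle}{2L}+\frac{\|g\|^2}{8L}\le f(y)-\frac{\|g\|^2}{8L}+\frac{\|e\|^2}{4L}.$$

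By convexity of the squared norm and $\alpha^2/(2\tau)=1/(8L)$,

$$\frac\tau2\|v_{t+1}-x^*\|^2\le\frac{(1-\alpha)\tau}2\|v-x^*\|^2+\frac{\alpha\tau}2\|y-x^*\|^2-\alpha\langle g,w\rangle+\frac{\|g\|^2}{8L}.$$

Finally, $\alpha w=\alpha(y-x^*)+(1-\alpha)(y-x)$, so strong convexity gives

$$-\alpha\langle\nabla f(y),w\rangle\le\alpha f(x^*)+(1-\alpha)f(x)-f(y)-\frac{\alpha\tau}2\|y-x^*\|^2.$$

Combine the three inequalities. Then use $f(x^*)\le F^*+\frac32L\sigma_t^2$ and $F_{\sigma_{t+1}}\le f$. ∎

**Theorem 1** (DGS-ES with inexact values). *There is an absolute constant $C_0\ge1$ with the following property. Let $F\in\mathcal F(L,\tau)$, assume (2), and put $\Gamma=\log(4T/p)$, where $T\ge1$ and $0<p<1$. Let positive numbers $\Delta_t$ satisfy*

$$\Delta_0\ge4(F(x_0)-F^*),\qquad\Delta_{t+1}\ge\Big(1-\frac1{4\sqrt\kappa}\Big)\Delta_t.$$

*Suppose that, for every $t<T$,*

$$C_0\frac{\sqrt d\,(\delta\Delta_t+\eta)}{\sqrt{\tau\Delta_t}}\le\sigma_t\le\sqrt{\frac{\Delta_t}{C_0L}},\qquad B_t\ge C_0\Gamma\sqrt\kappa\,\frac{L\sigma_t^2}{\Delta_t}. \tag{4}$$

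*Then, with probability at least $1-p$, Algorithm 1 satisfies $F(x_t)-F^*\le\Delta_t$ for all $t\le T$.*

**Proof.** Write $e_t=\zeta_t+b_t$. Here $\zeta_t$ is the error that the same frames would give with exact values, and $b_t$ is the contribution of the evaluation errors.

Condition on the history before the frames of iteration $t$ are drawn. By Lemma 1, (P2) and (4), $\zeta_t$ has mean zero and satisfies $\mathbb E\exp(\|\zeta_t\|^2/s_t^2)\le2$, where

$$s_t^2=\frac{CL^2\sigma_t^2}{B_t}\le\frac{C\alpha L\Delta_t}{C_0\Gamma}.$$

If $E_t\le\Delta_t$, then Lemmas 1 and 2 give

$$\|b_t\|\le\frac{10\sqrt d\,(\delta\Delta_t+\eta)}{\sigma_t}\le\frac{10\sqrt{\tau\Delta_t}}{C_0}.$$

Since $1-\alpha\le(1-\alpha/2)^2$, for $j<t$ we have

$$(1-\alpha)^{t-1-j}\Delta_j\le\tfrac43(1-\alpha/2)^{t-1-j}\Delta_t. \tag{5}$$

For each fixed $t$, consider the martingale sum

$$S_t=\alpha\sum_{j<t}(1-\alpha)^{t-1-j}\langle\zeta_j,w_j\rangle\mathbf 1\{E_j\le\Delta_j\}.$$

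By (5), its squared scales in (P2) add up to at most

$$\alpha^2\sum_{j<t}(1-\alpha)^{2(t-1-j)}s_j^2\,\frac{2\Delta_j}\tau\le\frac{C\Delta_t^2}{C_0\Gamma}.$$

Apply Markov's inequality and a union bound. Outside an event of probability $4Te^{-\Gamma}=p$, we have $\|\zeta_t\|^2\le\Gamma s_t^2$ for all $t<T$, and $|S_t|\le C\Delta_t/\sqrt{C_0}$ for all $t\le T$. Assume that these bounds hold.

We prove $E_t\le\Delta_t$ by induction. Initially,

$$E_0\le2(F(x_0)-F^*)+\tfrac32L\sigma_0^2\le\big(\tfrac12+\tfrac2{C_0}\big)\Delta_0.$$

Suppose that $E_j\le\Delta_j$ for all $j<t$. Inserting the preceding bounds into (3), and using $1/\kappa\le2\alpha$, gives

$$E_{j+1}\le(1-\alpha)E_j+\frac C{C_0}\alpha\Delta_j-\alpha\langle\zeta_j,w_j\rangle\qquad(j<t).$$

Unrolling this recursion with (5) yields

$$E_t\le\Big(\frac12+\frac C{C_0}+\frac C{\sqrt{C_0}}\Big)\Delta_t\le\Delta_t$$

when $C_0$ is large enough. Since $F(x_t)-F^*\le E_t$, the theorem follows. ∎

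**Corollary 1.** *Let $\Delta_0\ge4(F(x_0)-F^*)$ and $0<\varepsilon<\Delta_0$. Take $M=2$ and $T=\lceil4\sqrt\kappa\log(\Delta_0/\varepsilon)\rceil$. If $0<\delta\le c/\sqrt{\kappa d}$ and $\eta\le\delta\varepsilon$, then Algorithm 1 can be tuned to achieve $F(x_T)-F^*\le\varepsilon$ with probability at least $1-p$, using*

$$O\Big(\big(d\sqrt\kappa+\Gamma\,(d\kappa\delta)^2\big)\log\frac{2\Delta_0}\varepsilon\Big) \tag{6}$$

*evaluations.*

**Proof.** Choose

$$\Delta_t=\max\{\varepsilon,(1-\alpha/2)^t\Delta_0\},\qquad\sigma_t=2C_0\delta\sqrt{d\Delta_t/\tau},\qquad B_t=\lceil4C_0^3\Gamma\kappa^{3/2}d\delta^2\rceil.$$

Then $\Delta_T=\varepsilon$, and (4) holds with $c=(4C_0^3)^{-1/2}$. The number of evaluations is $2d\sum_tB_t$. ∎

We now compare with the original theorem, in its setting of exact values and a fixed radius $\sigma$. One frame per iteration already reaches the error $C_0\Gamma\sqrt\kappa L\sigma^2$. With $\lceil\Gamma\sqrt\kappa\rceil$ frames, the error is $C_0L\sigma^2$. The earlier bound was of order $d\kappa^2L\sigma^2$ plus a quadrature term, and its iteration count was proportional to $\kappa$.

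The factor $d$ cannot be removed for an arbitrary fixed frame. Take $M=2$, the coordinate frame, and $F(x)=\frac\tau2\sum_i(x_i^2+(x_i)_+^2)$. The estimator vanishes when every coordinate equals $-(3-2\sqrt2)\sigma$. The gap at that point is of order $d\tau\sigma^2$.

## 4. Lower bounds

In §4.1 we bound the tolerable error. In §4.2 we develop an interpolation estimate, and in §4.3 we use it to prove that the second term of (6) is necessary. Algorithms may be randomized and fully sequential, and they may query anywhere in $\mathbb R^d$. The auxiliary notation of §3 is not retained.

### 4.1. The largest tolerable error

**Proposition 1.** *Suppose that $\theta=\sqrt{2\log(8(N+1))/d}\le1/4$ and $\delta\ge2(\theta/\sqrt\kappa+\theta^2)$. For every algorithm with $N$ evaluations and every $R>0$, there are a quadratic $F\in\mathcal F(L,\tau)$ with $\|x^*\|=R$ and a fixed function $\widehat F$ satisfying (2) with $\eta=0$, such that the output has gap at least $\tau R^2/4$ with probability at least $3/4$.*

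**Proof.** For a uniform unit vector $\xi$, let

$$F(x)=\frac\tau2\|x-R\xi\|^2+\frac{L-\tau}2\big(\|x\|^2-\langle x,\xi\rangle^2\big),\qquad Q(x)=\frac{\tau R^2+L\|x\|^2}2.$$

Here $F^*=0$. On the set $D=\{x:|\langle x,\xi\rangle|\le\theta\|x\|\}$,

$$|Q-F|\le\theta\tau R\|x\|+\theta^2L\|x\|^2/2\le(\theta/\sqrt\kappa+\theta^2)Q.$$

Thus $F\ge Q/2\ge\tau R^2/4$ and $|Q-F|\le\delta F$ on $D$. Put $\widehat F=Q$ on $D$ and $\widehat F=F$ elsewhere.

Run the algorithm on $Q$. Its queries and output are independent of $\xi$, and each lies outside $D$ with probability at most $2e^{-d\theta^2/2}$. With probability at least $3/4$ they all lie in $D$, and then the run on $\widehat F$ is identical. Averaging over $\xi$ gives a fixed instance. ∎

For $\kappa\le d$ and polynomial $N$, this rules out $\delta\ge C\log(2N)/\sqrt{\kappa d}$ in high dimension.

### 4.2. Smooth averaging of a sequence of queries

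The hard function will have a hidden flat subspace of dimension about $d/2$. A small slope in that subspace encodes the minimizer. Random roughness in the stiff coordinates masks this slope between distant queries. Evaluation errors hide it between nearby queries.

For the latter purpose, the oracle averages each query with nearby earlier ones. The weights must be available when the query arrives. They must also vary smoothly enough for the roughness to mask the averages. We now construct such weights.

Let $K$ be a positive semidefinite $N\times N$ matrix, and let $\Phi_1,\dots,\Phi_N$ be vectors with Gram matrix $K$. For a list $f=(f_1,\dots,f_N)$ in a Hilbert space, let $\|f\|_K$ be the least Hilbert–Schmidt norm of a linear map $A$ with $A\Phi_i=f_i$ for all $i$. It is infinite if there is no such map, and it does not depend on the choice of the $\Phi_i$. Rescaling and taking direct sums give

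$$\|f\|_{\gamma^2K}=\|f\|_K/\gamma,\qquad\|f+f'\|_{K+K'}^2\le\|f\|_K^2+\|f'\|_{K'}^2. \tag{7}$$

If $K$ is invertible, then $\|f\|_K^2=\sum_{i,j}(K^{-1})_{ij}\langle f_i,f_j\rangle$.

Given points $y_1,\dots,y_N$ in a Euclidean space, we identify a kernel with its matrix on these points. Write $K_r(y,y')=\exp(-\|y-y'\|^2/(4r^2))$, and let $g,g'$ be independent standard Gaussian vectors. The next lemma rests on the usual comparison between the operator and Hilbert–Schmidt norms in rank $N$.

**Lemma 3.** *If $h$ is a measurable Hilbert-valued function with $\|h\|\le B$, then the list $f_i=\mathbb Eh(y_i+rg)$ satisfies $\|f\|_{K_r}\le B\sqrt N$.*

**Proof.** Let $\psi_i\in L^2$ be the square root of the density of $y_i+rg$. The vectors $\psi_i\otimes\psi_i$ have Gram matrix $K_r$. Choose an orthonormal basis $(\varphi_a)$ of the span of the $\psi_i$, and define $A(\varphi_a\otimes\varphi_b)=\int h\varphi_a\varphi_b$. Then $A(\psi_i\otimes\psi_i)=f_i$. By Bessel's inequality,

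$$\|A\|_{\rm HS}^2=\sum_a\sum_b\Big\|\int h\varphi_a\varphi_b\Big\|^2\le\sum_a\int\|h\|^2\varphi_a^2\le NB^2.\qquad∎$$

Let $\Lambda$ be an integer exceeding a large absolute constant, with $N\le2^\Lambda$. Fix a length $t$ with $\Lambda^52^{-\Lambda}\le t\le1$. Define

$$q_j(y)=2^\Lambda\Big(1+\frac{\|y-y_j\|^2}{t^2}\Big)^{-2\Lambda},\qquad s_j=\frac1{1+q_1+\dots+q_j},$$

$$W_j=s_{j-1}-s_j=q_js_{j-1}s_j,\qquad s_0=1.$$

The weight $W_j$ depends only on $y_1,\dots,y_j$. The weights are nonnegative and have sum at most one. We will use

$$\sum_{j>i}W_j(y_i)\le s_i(y_i)\le2^{-\Lambda},\qquad\sum_jW_j(y)\|y-y_j\|\le2t. \tag{8}$$

The first bound follows from $q_i(y_i)=2^\Lambda$. For the second, the terms with $\|y-y_j\|\le t$ contribute at most $t$ in total. Each other term is at most $q_j(y)\|y-y_j\|\le t2^{-\Lambda}$.

Put $\rho=t/\Lambda^4$ and $r_l=2^lt/\Lambda^5$. Let $J\le\Lambda$ be the first index with $r_J\ge1$. Define the kernels

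$$K_\circ(y,y')=\frac1{\Lambda+1}\sum_{k=0}^\Lambda\exp\Big(-\frac{k^2\|y-y'\|^2}{\Lambda^2\rho^2}\Big),\qquad K_*=\sum_{n\ge0}2^{-n-1}K_\circ^n,$$

$$K=r_0^2K_{r_0}K_*+\sum_{l=0}^Jr_l^2K_{r_l}. \tag{9}$$

Products and powers are pointwise. These kernels do not depend on the points $y_i$.

**Lemma 4.** *Suppose that vectors $z_i$ satisfy $\|z_i\|\le3$ and $\|z_i-z_j\|\le5\|y_i-y_j\|$. Put*

$$\bar z_i=z_i-\sum_{j\le i}W_j(y_i)(z_i-z_j).$$

*Then $\bar z=f+f'$, where $\|f\|_K^2\le CN\Lambda^{10}$ and $\max_i\|f_i'\|\le C\Lambda2^{-\Lambda}$.*

**Proof.** We first represent the averages near one point $y_a$. We then join the local representations with Lemma 3.

*Step 1: an algebra of functions.* Let $\Phi(y)$ be unit feature vectors for $K_\circ$. Let $\mathcal A$ consist of the functions

$$u(y)=\sum_{n\ge0}\langle T_n,\Phi(y)^{\otimes n}\rangle\quad\text{with}\quad\|u\|_{\mathcal A}:=\inf\sum_n2^{n/2}\|T_n\|<\infty,$$

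where the infimum is over all representations. Multiplying functions corresponds to tensoring coefficients. So $\mathcal A$ is a Banach algebra, with $\|1\|_{\mathcal A}=1$ and $\sup|u|\le\|u\|_{\mathcal A}$.

The kernel $K_*$ has features $\Phi_*=\bigoplus_n2^{-(n+1)/2}\Phi^{\otimes n}$. Hence each $u\in\mathcal A$ equals $\langle T,\Phi_*\rangle$ for some $T$ with $\|T\|\le2\|u\|_{\mathcal A}$.

Fix $a$. Write $v=y-y_a$ and $E_k(y)=\exp(-k^2\|v\|^2/(\Lambda^2\rho^2))$. The terms of degree zero and one in

$$e^{-s\|v-v'\|^2}=e^{-s\|v\|^2}e^{-s\|v'\|^2}\sum_n\frac{(2s\langle v,v'\rangle)^n}{n!}$$

show that, for $1\le k\le\Lambda$ and any vector $D$,

$$\|E_k\|_{\mathcal A}\le2\sqrt\Lambda,\qquad\|\lang v,D\rangle E_k\|_{\mathcal A}\le2\Lambda^{3/2}\rho\|D\|/k. \tag{10}$$

*Step 2: the weights near $y_a$.* With $D_j=y_a-y_j$, we have

$$q_j(y)=q_j(y_a)(1+\ell_j(y))^{-2\Lambda},\qquad\ell_j=\frac{2\langle v,D_j\rangle+\|v\|^2}{t^2+\|D_j\|^2}.$$

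Let $\beta_k=2(-1)^{k+1}\binom{2\Lambda}{\Lambda+k}/\binom{2\Lambda}\Lambda$, so that $|\beta_k|\le2$. A finite difference of order $2\Lambda$ annihilates polynomials of smaller degree. Therefore $\sum_{k=1}^\Lambda\beta_kP(k^2)=P(0)$ whenever $\deg P<\Lambda$. Define

$$\tilde\ell_j=\frac{2\langle v,D_j\rangle\sum_k\beta_kE_k+\Lambda^2\rho^2\sum_k\beta_k(1-E_k)/k^2}{t^2+\|D_j\|^2}.$$

By (10),

$$\|\tilde\ell_j\|_{\mathcal A}\le C\big(\Lambda^2\rho/t+\Lambda^3\rho^2/t^2\big)\le1/(8\Lambda).$$

Define $\tilde q_j,\tilde s_j,\widetilde W_j$ by replacing $\ell_j$ with $\tilde\ell_j$. The binomial series gives

$$\|(1+\tilde\ell_j)^{-2\Lambda}-1\|_{\mathcal A}\le(1-1/(8\Lambda))^{-2\Lambda}-1\le1/3.$$

Thus $\|\tilde q_j\|_{\mathcal A}\le\frac43q_j(y_a)$. Also, $\tilde s_j=s_j(y_a)/(1+u_j)$ with $\|u_j\|_{\mathcal A}\le1/3$, so $\|\tilde s_j\|_{\mathcal A}\le\frac32s_j(y_a)$. Consequently $\|\widetilde W_j\|_{\mathcal A}\le3W_j(y_a)$. By (8) and the Lipschitz assumption,

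$$h_a(y):=\sum_j\widetilde W_j(y)(z_j-z_a)=T_a\Phi_*(y),\qquad\|T_a\|_{\rm HS}\le60t. \tag{11}$$

Now let $\|v\|\le\rho$. The numbers $\lambda_k=k^2\|v\|^2/(\Lambda^2\rho^2)$ lie in $[0,1]$, and the numerator of $\tilde\ell_j$ is

$$2\langle v,D_j\rangle\sum_k\beta_ke^{-\lambda_k}+\|v\|^2\sum_k\beta_k\frac{1-e^{-\lambda_k}}{\lambda_k}.$$

Taylor expansion to degree $\Lambda-1$ shows that each sum is within $2\Lambda/\Lambda!$ of one. Hence $|\tilde\ell_j-\ell_j|\le4\Lambda^{-3}/\Lambda!$, and $|\log(\tilde q_j/q_j)|\le1/\Lambda!$. The product formula for $W_j$ then gives $|\widetilde W_j-W_j|\le2^{-\Lambda}W_j$.

Since $\bar z_i=\sum_{j\le i}W_j(y_i)z_j+s_i(y_i)z_i$, the first bound in (8) yields

$$\|\bar z_i-z_a-h_a(y_i)\|\le C2^{-\Lambda}\qquad\text{if }\|y_i-y_a\|\le\rho. \tag{12}$$

For all other pairs, the left side is at most $C$, by (11).

*Step 3: joining the local representations.* Let $a(\xi)$ be the index of the point nearest to $\xi$, with ties broken by index. For $y_j\ne y_i$ to be at least as near to $y_i+rg$ as $y_i$ is, we need $r\langle g,y_j-y_i\rangle\ge\|y_j-y_i\|^2/2$. Therefore

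$$\mathbb P\big(\|y_{a(y_i+rg)}-y_i\|>\Lambda r\big)\le Ne^{-\Lambda^2/8}\le2^{-\Lambda}. \tag{13}$$

Put $Z^l_i=\mathbb Ez_{a(y_i+r_lg)}$, and decompose

$$\bar z=(\bar z-Z^0)+\sum_{l<J}(Z^l-Z^{l+1})+Z^J.$$

Since $\Lambda r_0=\rho$, (12) and (13) show that $\bar z_i-Z_i^0$ is within $C2^{-\Lambda}$ of

$$\big(\mathbb ET_{a(y_i+r_0g)}\big)\Phi_*(y_i).$$

Apply Lemma 3 to the operator-valued function $\xi\mapsto T_{a(\xi)}$. It writes the expectation as $A\Theta_i$, where the $\Theta_i$ have Gram matrix $K_{r_0}$ and $\|A\|_{\rm HS}\le60t\sqrt N$. The map $\Theta\otimes\Phi\mapsto(A\Theta)\Phi$ has the same Hilbert–Schmidt norm. So the displayed list has norm at most $60\Lambda^5\sqrt N$ for the kernel $r_0^2K_{r_0}K_*$.

For $l<J$, put $\xi=y_i+r_lg$. Then

$$Z_i^l-Z_i^{l+1}=\mathbb E\big[z_{a(\xi)}-z_{a(\xi+\sqrt3r_lg')}\big].$$

Replace the difference inside the expectation by zero when its norm exceeds $15\Lambda r_l$. By (13) and the Lipschitz assumption, this changes the expectation by at most $C2^{-\Lambda}$. Averaging first over $g'$ leaves a function of $\xi$ that is bounded by $15\Lambda r_l$ and does not depend on $i$. By Lemma 3, the resulting list has norm at most $15\Lambda\sqrt N$ for $r_l^2K_{r_l}$.

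Finally, Lemma 3 gives $Z^J$ a norm of at most $3\sqrt N$ for $r_J^2K_{r_J}$. Add the representations using (7), and collect the remainders in $f'$. ∎

### 4.3. The number of evaluations

**Theorem 2** (The cost of evaluation errors). *There are absolute constants $\kappa_0,C_1$ with the following property. Let $\kappa\ge\kappa_0$, $0<\varepsilon\le10^{-5}\tau R^2$, and $\Lambda=\lceil C_1\log(d\kappa)\rceil$. Suppose that*

$$0<\delta\le\min\Big\{\frac1\kappa,\frac1{\sqrt{\kappa d}}\Big\},\qquad1\le N\le\frac{(d\kappa\delta)^2}{\Lambda^{25}}.$$

*For every randomized algorithm with at most $N$ evaluations, there are $F\in\mathcal F(L,\tau)$ with $\|x^*\|\le R$ and an evaluation rule satisfying*

$$|\widehat F(x)-F(x)|\le\delta\min\Big\{\varepsilon,\frac\tau2\|x-x^*\|^2\Big\}, \tag{14}$$

*such that the output has gap greater than $\varepsilon$ with probability at least $3/4$. The rule uses only the instance, the queries issued so far, and private randomness.*

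By strong convexity, (14) is admissible both as a purely relative error $\delta(F-F^*)$ and as a purely absolute error $\delta\varepsilon$.

**Proof.** By scaling, take $\tau=1$ and $\varepsilon=10^{-5}$, so that $R\ge1$. Put

$$\eta=\delta\varepsilon,\qquad t=\eta\sqrt d/\Lambda,\qquad\gamma=\kappa\eta/\Lambda^7.$$

The assumptions imply $\delta\ge1/(d\kappa)$ and $N\Lambda^{25}\le d^2$. For large $C_1$, both $d$ and $\Lambda$ are therefore large, and the standing conditions of §4.2 hold. The constants $C$ below do not depend on $C_1$.

*Step 1: the random objective.* Write $x=(u,w)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. Draw independently:

- a $d_1\times d_2$ matrix $G$ with independent $\mathcal N(0,1/d_1)$ entries;
- a vector $w^*\sim\mathcal N(0,s^2I)$, where $s^2=1/(256d_2)$;
- a centered Gaussian field $\Psi$ on $\mathbb R^{d_1}$ with covariance $\gamma^2K$, for the kernel $K$ in (9).

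Let $\kappa_1=\kappa/C_2$, where the absolute constant $C_2$ is fixed below. With $y=u-Gw$, set

$$H(x)=\frac{\kappa_1}2\|y\|^2+\Psi(y)+\frac{19}2\|w\|^2-19\langle w^*,w\rangle.$$

We bound the derivatives of $\Psi$. Split it into independent fields, one for each term of (9). A term of scale $r$ has covariance $\gamma^2r^2\,\mathbb Ee^{-S\|y-y'\|^2}$ for a random variable $S\ge0$. Each moment of $r^2S$ is bounded by a constant depending only on its order. For the first term, this follows from the geometric weights in $K_*$ and from $\rho\ge r_0$.

Each field is therefore smooth. Its derivatives of order $k\le3$ along unit vectors have standard deviation at most $C\gamma r^{1-k}$.

Consider its second derivative at $y$ along a unit vector $v$, as a process indexed by $(y,v)$ with $\|y\|\le12$. The standard deviation is at most $C\gamma/r$. The increments have standard deviation at most

$$(C\gamma/r)\big(\|y-y'\|/r+\|v-v'\|\big).$$

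For $0<a\le1$, the logarithm of the covering number at distance $aC\gamma/r$ is at most $Cd(\Lambda+\log(1/a))$. Dudley's inequality bounds the expected oscillation by a constant times the integral of the square root of this entropy over distances (Vershynin, 2018, Theorem 8.1.3). So the expected supremum of the absolute value is at most $C\gamma\sqrt{d\Lambda}/r$. Summing over the scales gives

$$\mathbb E\sup_{\|y\|\le12}\|\nabla^2\Psi(y)\|\le C\gamma\sqrt{d\Lambda}/r_0=C\kappa/\sqrt\Lambda.$$

We also have $\mathbb E(|\Psi(0)|+\|\nabla\Psi(0)\|)\le C\Lambda\gamma\sqrt d\le C\kappa/\sqrt\Lambda$.

Call the instance *regular* if $\|G\|\le3$, $\|w^*\|\le1/8$, and

$$|\Psi(0)|,\quad\|\nabla\Psi(0)\|,\quad\sup_{\|y\|\le12}\|\nabla^2\Psi(y)\|\quad\text{are all at most }\kappa_1/8.$$

By Markov's inequality and the usual Gaussian norm bounds, this has probability at least $19/20$ when $C_1$ is large.

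On a regular instance, the map $(u,w)\mapsto(y,w)$ and its inverse have squared norms at most $19$. If $\kappa_1\ge22$, then on $\|x\|\le3$,

$$I\preceq\nabla^2H\preceq C\kappa_1I,\qquad|H|+\|\nabla H\|\le C\kappa_1.$$

Moreover, $H$ has a stationary point $x^*$ with $w=w^*$ and $\|y\|\le1/7$. This point has norm less than one.

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to one on $\|x\|\le2$ and zero on $\|x\|\ge3$. Its first two derivatives are bounded by an absolute constant. Define

$$F(x)=\tfrac12\|x\|^2+\chi(x)\big(H(x)-\tfrac12\|x\|^2\big)+C_3\kappa_1(\|x\|-1)_+^2. \tag{15}$$

The last term is convex, and its Hessian is at least $C_3\kappa_1I$ on $\|x\|\ge2$. For a large absolute $C_3$, it compensates for the cutoff. Thus $F$ is $1$-strongly convex and $C_2\kappa_1$-smooth for an absolute $C_2$. This fixes $C_2$, and we take $\kappa_0=22C_2$. Since $F=H$ on the unit ball, $x^*$ minimizes $F$.

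Queries with $\|x\|>3$ can be answered exactly without revealing anything. We may therefore assume that there are exactly $N$ queries, all with $\|x\|\le3$. By (15), it suffices to supply values of $H$ with error at most $\eta$.

*Step 2: the answers.* We define an interaction for every draw of the instance, regular or not. For the analysis, fix the algorithm's random seed. Write its $i$th query as $(u_i,w_i)$, and put $y_i=u_i-Gw_i$.

The oracle maintains a subspace $V\subseteq\mathbb R^{d_2}$, initially zero. On receiving query $i$, it goes through the indices $j<i$ and adds $w_i-w_j$ to $V$ whenever

$$\operatorname{dist}(w_i-w_j,V)>5\|y_i-y_j\|. \tag{16}$$

Let $\Pi_i$ be the orthogonal projection on $V^\perp$ after these additions. Using the weights of §4.2, define

$$e_i=\Pi_i\sum_{j\le i}W_j(y_i)(w_i-w_j),\qquad a_i=w_i-e_i.$$

By construction and (8), $\|e_i\|\le10t$. With a fresh standard normal variable $\zeta_i$, the oracle forms

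$$O_i=\Psi(y_i)-19\langle w^*,a_i\rangle+(\eta/\Lambda)\zeta_i.$$

Let $m_{i-1}=\mathbb E[w^*\mid G,O_1,\dots,O_{i-1}]$. The answer is the element of $\eta\mathbb Z\cap[-e^{\Lambda/2},e^{\Lambda/2}]$ nearest to

$$\frac{\kappa_1}2\|y_i\|^2+\frac{19}2\|w_i\|^2+O_i-19\langle m_{i-1},e_i\rangle. \tag{17}$$

Given $G$, the vectors $y_i,a_i,e_i$ are functions of the earlier observations. Thus the conditional density of $O_i$, given $w^*$ and the earlier observations, is the same as for a design fixed in advance at the realized points. Multiplying these densities shows that the posterior of $w^*$ is Gaussian, with precision matrix

$$s^{-2}I+19^2A^\top\Sigma^{-1}A,\qquad\Sigma=\gamma^2K+(\eta/\Lambda)^2I. \tag{18}$$

Here $A$ has the rows $a_j^\top$, and $K$ is evaluated on the points $y_j$, for the queries made so far. The posterior mean is given by the fixed-design formula, so the oracle needs no access to the seed. The posterior covariance is at most $s^2I$.

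The difference between (17) and $H(u_i,w_i)$ is

$$(\eta/\Lambda)\zeta_i+19\langle w^*-m_{i-1},e_i\rangle.$$

Given $G$ and the earlier observations, it is a centered Gaussian with standard deviation at most $\eta/\Lambda+190st\le C\eta/\Lambda$. All these differences are at most $\eta/2$ in absolute value, except with probability $2Ne^{-c\Lambda^2}\le1/20$. When they are, and the instance is regular, every rounded answer has error at most $\eta$.

*Step 3: few flat directions are found.* Each answer has at most $e^\Lambda$ possible values, so there are at most $e^{N\Lambda}$ transcripts. Each transcript determines all queries. Put $k=\lceil d_2/4\rceil$. Fix a transcript and an ordered list of $k$ pairs of its queries. We bound the probability over $G$ that these pairs satisfy (16) in succession.

At each step, the span $V$ of the earlier differences is fixed, and the earlier events depend only on $G|_V$. Let $D$ be the component of the next difference $w_i-w_j$ orthogonal to $V$. Given $G|_V$, the vector $y_i-y_j$ is Gaussian with covariance $\|D\|^2I/d_1$. By (P3), (16) has conditional probability at most $e^{-d_1}$. A union bound gives, for the final subspace,

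$$\mathbb P(\dim V\ge k)\le e^{N\Lambda}N^{2k}e^{-d_1k}\le1/20,$$

because $N\le d^2/\Lambda^{25}$.

*Step 4: the minimizer remains hidden.* Put $\Pi=\Pi_N$ and $z_i=\Pi w_i$. These vectors satisfy the hypotheses of Lemma 4. Since $\Pi\Pi_i=\Pi$, we have $\Pi a_i=\bar z_i$. Lemma 4 and (7) give

$$\operatorname{tr}(\Pi A^\top\Sigma^{-1}A\Pi)=\|\bar z\|_\Sigma^2\le\frac{CN\Lambda^{10}}{\gamma^2}+\frac{CN\Lambda^44^{-\Lambda}}{\eta^2}\le\frac{Cd^2}\Lambda.$$

Consequently, $19^2s^2\Pi A^\top\Sigma^{-1}A\Pi$ has trace at most $d_2/4$. At most $d_2/4$ of its eigenvalues exceed one.

Suppose that $\dim V<k$. Then $V^\perp$ contains a subspace of dimension at least $d_2/2$ on which the quadratic form of (18) is at most $2s^{-2}\|\cdot\|^2$. By the min–max principle, the posterior covariance has at least $d_2/2$ eigenvalues that are at least $s^2/2$.

The queries, the output, and $V$ are determined by $G,O_1,\dots,O_N$. Apply (P3) conditionally to each query and to the output. Except with probability $(N+1)e^{-d_2/2}\le1/20$, all their $w$-components are farther than $1/160$ from $w^*$. On a regular instance, each of these points then satisfies

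$$F(x)-F^*\ge\tfrac12\|x-x^*\|^2>\frac1{51200}>\varepsilon.$$

*Step 5: a fixed instance.* With probability at least $4/5$, none of the four exceptional events occurs. Then the instance is regular, all answers satisfy (14), and the output fails.

On regular instances, modify the rule to return the exact value whenever the proposed answer would violate (14). This does not alter the runs just described. The probability bound holds for every seed. Averaging over seeds and instances gives one regular instance on which the algorithm fails with probability at least $3/4$. ∎

If $1/\kappa<\delta\le1/\sqrt{\kappa d}$, applying the theorem at level $1/\kappa$ gives the lower bound $\widetilde\Omega(d^2)$.

For $\kappa_0\le\kappa\le d$, the results combine as follows. Constants and logarithmic factors are suppressed, including in the boundaries between the regimes.

| Relative error $\delta$ | Evaluations | Iterations of Algorithm 1 |
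|---|---|---|
| At most $\kappa^{-3/4}d^{-1/2}$ | $d\sqrt\kappa$ suffice, as with exact values | $\sqrt\kappa$ |
| Between $\kappa^{-3/4}d^{-1/2}$ and $(\kappa d)^{-1/2}$ | $(d\kappa\delta)^2$ are necessary and sufficient | $\sqrt\kappa$ |
| Above $(\kappa d)^{-1/2}$ | Polynomially many do not suffice | Not applicable |

Thus $\kappa^{-3/4}d^{-1/2}$ is the largest error level compatible with the accelerated number of evaluations. It is smaller than the largest tolerable level by a factor $\kappa^{1/4}$.

## 5. Discussion on the limitations

The results leave several points open.

**(a) Fixed perturbations.** Theorem 1 and Proposition 1 cover a fixed non-convex function $\widehat F$. The errors in Theorem 2 depend on earlier queries. We do not know whether the term $(d\kappa\delta)^2$ is necessary when $\widehat F$ must be fixed in advance.

**(b) The range of optimality.** We have not optimized the logarithmic factor in Theorem 2, and we do not prove that the exact-value term $d\sqrt\kappa$ is necessary. For $\kappa>d$, our bounds on the cost of errors match only for $\delta\le1/\kappa$, and we do not claim that the tolerance is optimal.

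**(c) Tuning.** Algorithm 1 uses $L$, $\tau$, and bounds on the initial gap and the error level. It is natural to ask whether the same guarantees hold for a method that estimates these quantities as it runs.
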